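\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{assumption}[lemma]{\sc Assumption}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newenvironment{myproof}{\noindent{\bf Proof:\ }}{\hfill\rule{5pt}{5pt}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{Stochastic Sensor Scheduling\\ with a Limited Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sampling of $L$ decoupled scalar subsystems by one autonomous continuous-time Markov chain is studied. Each jump triggers at most one sensor, each sample has a price, and each subsystem is assumed to have a finite best sampling period. We ask how close a chain with $n$ states can come to the estimation and sampling cost of periodic scheduling. For every fixed network, we determine the smallest excess cost up to a factor $1+o(1)$ as $n\to\infty$, and we show that a directed ring attains it to this accuracy. The rate depends on the arithmetic of the periods. It is of order $1/n$ exactly when they are commensurate, and it is $n^{-2L/(3L-1)+o(1)}$ for almost every choice of them. For a network with independent, identically distributed parameters in a compact set, periods having a density, and $\log n\ll L\ll n$, the smallest excess cost per sensor is almost surely of order $n^{-2/3}+(L/n)^2$, and we find the exact constant. The formulas are evaluated for two water tanks whose periods are in the golden ratio.
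\end{abstract}

\section{Introduction}

\subsection{Motivation}
Farokhi and Johansson~\cite{FJ} proposed to let the jumps of a continuous-time Markov chain decide when each of $L$ sensors transmits. Their chain is a star with $L+1$ states, and they compare it in simulations with periodic sampling at the same average frequencies. A Markov chain cannot sample periodically, because its holding times are exponential. It can come closer if it is given more states. This raises the question of how much $n$ states can achieve, and how they should be connected.

For one sensor, the states should form a ring, and the loss is of order $1/n$. For several sensors with different periods, one could run a separate ring for each. The sizes of the rings then multiply, and the loss is of order $n^{-1/L}$. Alternatively, the sensors can share one ring, provided that their periods are rounded to divisors of its revolution time. A long revolution reduces the rounding but leaves fewer states per unit time. A general chain can also branch, move backwards, and reuse states in many cycles. We show that, to first order, none of this improves on the best shared ring.

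\subsection{Related Studies}
The authors of~\cite{FJ} optimize the rates on a fixed graph by extending a method of Brockett~\cite{Brockett}. Randomized sensor selection in discrete time was studied in~\cite{Gupta}, and Poisson schedules for Kalman filtering in~\cite{Ahdab,Choe}. Approximation of optimal schedules by periodic ones is treated in~\cite{LeNy,Zhao}. In~\cite{Akar}, cyclic schedules for the age of information are built by rounding target frequencies to a common denominator. Our rings use the same idea. The new difficulty here is a lower bound for all chains of a given size.

The closest results concern a single stream of events. Aldous and Shepp~\cite{AS} proved that the Erlang law has the least coefficient of variation among phase-type laws of a given order, and O'Cinneide~\cite{OC} extended this to the convex order. These theorems settle the case $L=1$ of our problem. Related bounds for classical clocks and for discrete-time counters appear in~\cite{Woods,Olamaei}.

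With several streams, our schedulers are the Markov chains with marked transitions of~\cite{HN}. The growth of the state space under superposition is a known problem in that field; see~\cite{Casale} for a compact construction for Markov-modulated Poisson streams. Recently, Baumann and Linnhoff-Popien~\cite{BL} bounded the number of states that a chain needs to sustain several weakly damped oscillations, and found that the costs of different rhythms add up. That bound concerns the modes of the chain, whereas we require every sensor to be sampled regularly along the same trajectory. We know of no earlier determination of the optimal rate for incommensurate periods.

Three tools in our proof are borrowed. Measuring the progress of a jump through hitting times follows~\cite{AS}. Splitting a trajectory into cycles by erasing loops is classical~\cite{Kal}. Approximating a martingale at the times when it has moved a fixed distance is a standard device for variation estimates~\cite{Lep,Loch}.

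\subsection{Main Contributions}
Let $R_n$ be the smallest excess cost, relative to the best periodic sampling, of a chain with at most $n$ states that does not observe the subsystems and samples at most one sensor per jump. The subsystems are scalar, and subsystem $\ell$ has a finite best period $\tau_\ell$ (Assumption~\ref{asm}). Theorem~\ref{thm:main} shows that, for every fixed network,
\[
R_n\sim\min_{T>0}\ \sum_{\ell=1}^L\kappa_\ell\left[\frac Tn+\frac{\tau_\ell\dist(T,\tau_\ell\Z_{\ge1})^2}{T^2}\right],
\]
with explicit weights $\kappa_\ell$, and that rings are asymptotically optimal.

Theorem~\ref{thm:rates} derives the resulting rates. Commensurate periods give the order $1/n$. Otherwise, $R_n$ is at least a constant times $n^{-4/5}$ for infinitely many $n$. For almost all periods, $R_n=n^{-2L/(3L-1)+o(1)}$. The generic exponents are thus $4/5,\,3/4,\,8/11,\dots$ for $L=2,3,4,\dots$, against $1/L$ for separate rings.

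Theorem~\ref{thm:large} treats random networks with $\log n\ll L\ll n$, under the assumptions stated in the abstract. Rings are again asymptotically optimal. As long as $L\ll n^{2/3}$, the excess cost per sensor is asymptotically independent of $L$.

\subsection{Paper Outline}
Section~\ref{sec:model} sets up the problem and constructs the rings. Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:app} derives the rates for fixed and for large networks. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conc} lists what remains open.

\subsection{Notation}
We write $\Z_{\ge k}$ for the integers not smaller than $k$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\Z}$ for the maximum-norm distance to the nearest integer vector, $\mathbf 1$ for the vector of ones, and $I\{\cdot\}$ for an indicator. The relations $x\sim y$ and $x\ll y$ mean $x/y\to1$ and $x/y\to0$, and $x\asymp y$ means that $x/y$ eventually stays between two positive constants.

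\section{Sensor Scheduling with $n$ States}\label{sec:model}

\subsection{System Model and Estimator}
We use the subsystems and the estimator of~\cite{FJ}. For $1\le\ell\le L$, let
\[
\dd z_\ell(t)=-\gamma_\ell z_\ell(t)\,\dd t+\sigma_\ell\,\dd w_\ell(t),\qquad z_\ell(0)=0,
\]
where $\gamma_\ell\ge0$ and $w_\ell$ is a standard Wiener process. A sample of $z_\ell$ is corrupted by independent centered noise of variance $\eta_\ell^2$. The estimate is reset to each sample and follows the noise-free dynamics in between. Put $\beta_\ell=2\gamma_\ell$. If the sampling times are independent of the subsystem and the last sample has age $a$, the estimation error $e_\ell$ has variance
\[
g_\ell(a)=\eta_\ell^2e^{-\beta_\ell a}+\sigma_\ell^2\int_0^ae^{-\beta_\ell s}\,\dd s .
\]
With a price $\xi_\ell$ per sample and average sampling frequency $f_\ell$, the cost of subsystem $\ell$ is
\[
J_\ell=\lim_{H\to\infty}\frac1H\int_0^H\E\{e_\ell^2(t)\}\,\dd t+\xi_\ell f_\ell .
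\]
For $\gamma_\ell=\eta_\ell=0$, the first term is a weighted mean age of information. Unlike~\cite{FJ}, we put no penalty on the choice of the jump rates. We assume that sampling is worth its price.

\begin{assumption}\label{asm}
For every $\ell$, $\sigma_\ell^2>\beta_\ell\eta_\ell^2$ and $0<\xi_\ell<\int_0^\infty a\,g_\ell'(a)\,\dd a$.
\end{assumption}

Since $g_\ell'(a)=(\sigma_\ell^2-\beta_\ell\eta_\ell^2)e^{-\beta_\ell a}>0$, we can define $\tau_\ell,\kappa_\ell>0$ and $\psi_\ell$ by
\begin{equation}\label{eq:param}
\int_0^{\tau_\ell}a\,g_\ell'(a)\,\dd a=\xi_\ell,\qquad \kappa_\ell=\frac{g_\ell'(\tau_\ell)}2,\qquad
\psi_\ell(z)=\frac{2(e^{\beta_\ell z}-1-\beta_\ell z)}{\beta_\ell^2}.
\end{equation}
Formulas at $\beta_\ell=0$ are read as limits, so that $\psi_\ell(z)=z^2$ there. For an inter-sample time $\Delta$,
\begin{equation}\label{eq:interval}
\xi_\ell+\int_0^\Delta g_\ell(a)\,\dd a=g_\ell(\tau_\ell)\Delta+\kappa_\ell\psi_\ell(\tau_\ell-\Delta).
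\end{equation}
Indeed, the two sides have equal values and slopes at $\Delta=\tau_\ell$, and equal second derivatives everywhere. As $\psi_\ell\ge0$, the best sampling period is $\tau_\ell$ and its cost is $g_\ell(\tau_\ell)$.

Fix a compact set $\mathcal P\subset[0,\infty)\times(0,\infty)^2$ that contains all triples $(\beta_\ell,\tau_\ell,\kappa_\ell)$, and let $\tau_{\min}$ be the least period in it. The letters $c$ and $C$ denote positive constants that depend only on $\mathcal P$ and may change from line to line. In particular, they do not depend on $L$, on $n$, or on the chain. The function $\psi_\ell$ is convex, and Taylor's theorem and convexity give
\begin{equation}\label{eq:psi}
e^{-\beta_\ell|z|}z^2\le\psi_\ell(z)\le e^{\beta_\ell|z|}z^2,\qquad \psi_\ell(z)\ge c\min\{z^2,|z|\}.
\end{equation}

\subsection{Markov Chain Schedulers}
A \emph{scheduler} is a stationary irreducible continuous-time Markov chain $X(t)$, independent of the subsystems and the noise, with finitely many transitions. Transition $j$ leads from $x_j$ to $y_j$ at rate $\mu_j>0$ and has a label in $\{0,1,\dots,L\}$. Loops and parallel transitions are allowed. Sensor $\ell$ is sampled at the transitions with label $\ell$, which form a nonempty set $\mathcal J_\ell$. The star of~\cite{FJ}, with time-invariant positive rates, is an example.

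Let $\pi$ be the stationary law and $F_j=\pi(x_j)\mu_j$ the frequency of transition $j$. Let $W_\ell$ be the time until the next sample of sensor $\ell$, and let $\E_x$ denote expectation from state $x$. By~\eqref{eq:interval}, the excess cost of subsystem $\ell$ is
\begin{equation}\label{eq:r}
r_\ell=J_\ell-g_\ell(\tau_\ell)=\kappa_\ell\sum_{j\in\mathcal J_\ell}F_j\,\E_{y_j}\{\psi_\ell(\tau_\ell-W_\ell)\}.
\end{equation}
Put $R=\sum_\ell r_\ell$, and let $R_n$ be the infimum of $R$ over all schedulers with at most $n$ states. We compare $R_n$ with
\begin{equation}\label{eq:rho}
\rho_n=\min_{T>0,\ p\in\Z_{\ge1}^L}\ \sum_{\ell=1}^L\kappa_\ell\left[\frac Tn+\frac{\tau_\ell(T-p_\ell\tau_\ell)^2}{T^2}\right].
\end{equation}
The minimum exists, since the sum diverges as $T\to0$ or $T\to\infty$. The choice $T=n^{1/3}$ shows that $\rho_n\le CLn^{-2/3}$. We write $K=\sum_\ell\kappa_\ell$, and we let $T_0$ be the least positive common integer multiple of $\tau_1,\dots,\tau_L$, with $T_0=\infty$ if there is none. The periods are \emph{commensurate} if $T_0<\infty$.

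\subsection{Ring Schedulers}
A \emph{ring} is a scheduler in which exactly one transition leaves each state. Its inter-sample times are sums of independent exponential variables.

\begin{lemma}\label{lem:exp}
Let $\Delta$ be a sum of independent exponential variables with means $m_i\le m\le1$, and let $s=\E\{\Delta\}$ satisfy $|s-\tau_\ell|\le1$. Then
\[
\E\{\psi_\ell(\tau_\ell-\Delta)\}\le\big(1+Cm+C|s-\tau_\ell|\big)\big((s-\tau_\ell)^2+\tau_\ell m\big).
\]
\end{lemma}

\begin{myproof}
Omit the index $\ell$. The left side equals
$\psi(\tau-s)+2\beta^{-2}e^{\beta(\tau-s)}(\E\{e^{\beta(s-\Delta)}\}-1)$, and
$\log\E\{e^{\beta(s-\Delta)}\}=\sum_i(\beta m_i-\log(1+\beta m_i))\le\beta^2sm/2$. Now use~\eqref{eq:psi}.
\end{myproof}

\begin{lemma}\label{lem:ring}
If $\rho_n\le c$, some ring with $n$ states has $R\le(1+C\sqrt{\rho_n})\rho_n$.
\end{lemma}

\begin{myproof}
Let $(T,p)$ attain~\eqref{eq:rho}, and put $s_\ell=T/p_\ell$ and $P=\sum_\ell p_\ell$. Each term of~\eqref{eq:rho} is at most $\rho_n$, so $|s_\ell-\tau_\ell|\le C\sqrt{\rho_n}$. Also $KT/n\le\rho_n$, so $P\le CLT\le C\rho_nn\le n/2$.

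On a circle of length $T$, place $p_\ell$ equally spaced points with label $\ell$ for each $\ell$, and $n-P$ equally spaced points with label $0$. Rotate these families so that all points are distinct. Take the $n$ arcs as states, their lengths as mean holding times, and the points as transitions. Every arc has length at most
\[
m=T/(n-P)\le(1+C\rho_n)T/n\le C\rho_n .
\]
All inter-sample times of sensor $\ell$ have mean $s_\ell$, and $f_\ell=1/s_\ell$. Lemma~\ref{lem:exp} and~\eqref{eq:r} give
$r_\ell\le(1+C\sqrt{\rho_n})\kappa_\ell[(s_\ell-\tau_\ell)^2/\tau_\ell+T/n]$.
Substitute $s_\ell-\tau_\ell=s_\ell(T-p_\ell\tau_\ell)/T$ and sum over $\ell$.
\end{myproof}

\section{Optimal Sensor Scheduling}\label{sec:lower}
In this section, we fix an arbitrary scheduler with at most $n$ states. We first distribute its excess cost over the transitions. On each cycle, each sensor then pays as it would on a ring, but with its own value of the revolution time. The main step is to show that these values nearly agree on most cycles that the trajectory traverses.

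\subsection{Cost of a Transition}
Define $h_\ell(x)=-\beta_\ell^{-1}\log\E_x\{e^{-\beta_\ell W_\ell}\}>0$, which is $\E_x\{W_\ell\}$ when $\beta_\ell=0$. The progress and the cost of transition $j$ for sensor $\ell$ are
\begin{align*}
\delta_\ell(j)&=h_\ell(x_j)-h_\ell(y_j)+I\{j\in\mathcal J_\ell\}\,h_\ell(y_j),\\
\Gamma_\ell(j)&=\kappa_\ell\psi_\ell(\delta_\ell(j))+I\{j\in\mathcal J_\ell\}\,\kappa_\ell\psi_\ell(\tau_\ell-h_\ell(y_j)).
\end{align*}

\begin{lemma}\label{lem:id}
We have $r_\ell=\sum_jF_j\Gamma_\ell(j)$ and, for every state $x$,
\begin{equation}\label{eq:drift}
\sum_{j:\,x_j=x}\mu_j\Big(\delta_\ell(j)+\frac{\beta_\ell}2\psi_\ell(\delta_\ell(j))\Big)=1 .
\end{equation}
\end{lemma}

\begin{myproof}
Omit the index $\ell$. By continuity, we may assume $\beta>0$. Conditioning on the first transition from $x$ gives
\[
\Big(\beta+\sum_{j:\,x_j=x}\mu_j\Big)e^{-\beta h(x)}=\sum_{j:\,x_j=x}\mu_je^{-\beta h(x)}e^{\beta\delta(j)},
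\]
which is~\eqref{eq:drift}. The stationary flow is balanced, so $\sum_jF_j(h(x_j)-h(y_j))=0$. Averaging~\eqref{eq:drift} over $\pi$ therefore yields
\begin{equation}\label{eq:progress}
\sum_{j\in\mathcal J}F_jh(y_j)=\sum_jF_j\delta(j)=1-\frac\beta2\sum_jF_j\psi(\delta(j)).
\end{equation}
By the definitions of $\psi$ and $h$,
\[
\E_y\{\psi(\tau-W)\}=\psi(\tau-h(y))+\frac2\beta\big(\E_y\{W\}-h(y)\big).
\]
The inter-sample intervals partition time, so $\sum_{j\in\mathcal J}F_j\E_{y_j}\{W\}=1$. Insert these two identities and~\eqref{eq:progress} into~\eqref{eq:r}.
\end{myproof}

\subsection{Cost of a Cycle}
A \emph{cycle} $\zeta$ is a closed walk whose transitions have distinct origins. It has at most $n$ transitions. Let $p_\ell(\zeta)$ be the number of those with label $\ell$, and put
\[
D_\ell(\zeta)=\sum_{j\in\zeta}\delta_\ell(j)=\sum_{j\in\zeta\cap\mathcal J_\ell}h_\ell(y_j),\qquad
\Gamma_\ell(\zeta)=\sum_{j\in\zeta}\Gamma_\ell(j),\qquad \Gamma=\sum_\ell\Gamma_\ell .
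\]
Thus $D_\ell\ge0$, with equality exactly when $p_\ell=0$. We call $\zeta$ \emph{idle} if all $p_\ell$ vanish, and \emph{active} otherwise. If $p_\ell\ge1$, then
\begin{equation}\label{eq:jensen}
\Gamma_\ell\ge\kappa_\ell\big[\,n\,\psi_\ell(D_\ell/n)+p_\ell\,\psi_\ell(\tau_\ell-D_\ell/p_\ell)\big].
\end{equation}
This follows from Jensen's inequality, after padding the numbers $\delta_\ell(j)$ with zeros to a list of length $n$.

\begin{lemma}\label{lem:cycle}
Let $t>0$ and $0<u\le c$. If a cycle has $|D_\ell-t|\le ut$ and $\Gamma_\ell\le u^2t$, then $p_\ell\ge1$, $|p_\ell\tau_\ell/t-1|\le Cu$, and
\[
\frac{\Gamma_\ell}t\ge(1-Cu)\,\kappa_\ell\left[\frac tn+\frac{\tau_\ell(D_\ell-p_\ell\tau_\ell)^2}{t^2}\right].
\]
\end{lemma}

\begin{myproof}
Omit the index $\ell$. Since $D>0$, we have $p\ge1$. Put $z=\tau-D/p$. Dividing~\eqref{eq:jensen} by $D$ and using~\eqref{eq:psi} gives
\[
\min\{D/n,1\}\le Cu^2,\qquad \min\{z^2,|z|\}\le Cu^2(\tau+|z|).
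\]
For small $u$, this forces $D/n\le Cu^2$ and $|z|\le Cu$. The estimate on $p$ follows. By~\eqref{eq:psi} and~\eqref{eq:jensen}, $\Gamma\ge(1-Cu)\kappa[D^2/n+(D-p\tau)^2/p]$. Finally, $D\ge(1-u)t$ and $1/p\ge(1-Cu)\tau/t$.
\end{myproof}

\subsection{Duration of a Cycle}
Observe the chain on $(0,H]$. A \emph{step} is a transition together with the holding interval that precedes it, taken open on the left and closed on the right. Append the steps one by one to an initially empty list. Whenever the destination of the new step is the origin of a listed step, possibly the new one, remove that listed step and all later ones. The removed steps form a cycle, and the remaining ones form a path without repeated states.

For a nonnegative quantity $Z$ attached to each removed cycle, define
\[
\av Z=\limsup_{H\to\infty}\frac1H\,\E\Big\{\sum_\zeta Z(\zeta)\Big\},
\]
where repeated occurrences of a cycle are counted separately. This average is monotone and subadditive. Fewer than $n$ steps remain in the list, so Lemma~\ref{lem:id} and~\eqref{eq:progress} give
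\begin{equation}\label{eq:avg}
\av\Gamma=R,\qquad \av{D_\ell}\ge1-Cr_\ell .
\end{equation}
We measure the absence of short common periods by
\[
\omega(B)=\min\Big\{\max_\ell|t-p_\ell\tau_\ell|\ :\ 0\le t\le B,\ p\in\Z_{\ge0}^L\setminus\{0\}\Big\}.
\]
Note that $\omega(B)>0$ for $B<T_0$, and that $\omega(\tau_{\min}/2)\ge\tau_{\min}/2$.

\begin{lemma}\label{lem:sync}
Each removed cycle can be given a duration $t(\zeta)\ge0$, vanishing exactly for idle cycles, with the following property. Let $\epsilon(\zeta)=\|(D_\ell(\zeta))_{\ell=1}^L-t(\zeta)\mathbf 1\|$. For all $B>0$ and $0<\omega\le\min\{1,\omega(B)\}$,
\begin{align}
\max\{\av\epsilon,\,1-\av t\}&\le C\sqrt{R/B}+C\sqrt{B+1}\,R/\omega,\label{eq:sync}\\
\av{I\{0<t\le B\}}&\le2\av\epsilon/\omega+C(B+1)R/\omega^2.\label{eq:short}
\end{align}
\end{lemma}

\begin{myproof}
\emph{Step 1: Durations.} The \emph{span} of a cycle is the interval from the beginning of its first step to the end of its last step. Its first step stays in the list throughout the span. Hence any other cycle removed during the span consists of later steps. It follows that every span is a union of whole cycles, and that any two spans are nested or disjoint.

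For an active cycle $\zeta$, let $U_\zeta$ be its span minus the spans of the active cycles nested strictly inside it. Let $t(\zeta)$ be the length of $U_\zeta$. The sets $U_\zeta$ are disjoint, and $U_\zeta$ consists of the steps of $\zeta$ and of whole idle cycles. The rest of $(0,H]$ is a set $U_0$ of length $t_0$. It consists of whole idle cycles, the steps left in the list, and the last unfinished holding interval. If there are $k$ active cycles, the endpoints of their spans cut $(0,H]$ into at most $2k+1$ intervals, each contained in one $U_\zeta$ or in $U_0$.

Define $Y(s)\in\mathbb R^L$ by letting $Y_\ell(s)+s$ be the sum of $\delta_\ell(j)$ over the transitions in $(0,s]$. Idle cycles contribute zero to this sum. The total increment of $Y$ over $U_\zeta$ therefore has norm $\epsilon(\zeta)$. Its total increment over $U_0$ has norm at least $t_0-O(1)$, where $O(1)$ may depend on the scheduler but not on $H$. Thus
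\begin{equation}\label{eq:cut}
t_0+\sum_\zeta\epsilon(\zeta)\le O(1)+\sum_{(s,s']}\|Y(s')-Y(s)\|,
\end{equation}
where the last sum runs over the at most $2k+1$ intervals.

\emph{Step 2: Increments of $Y$.} The endpoints in~\eqref{eq:cut} need not be stopping times, so we bound the sum for all partitions at once. Put $\hat\delta_\ell=\delta_\ell\,I\{|\delta_\ell|\le1\}$. Let $M_\ell(s)$ be the sum of $\hat\delta_\ell(j)$ over the transitions in $(0,s]$, minus $\int_0^s\sum_{j:\,x_j=X(v)}\mu_j\hat\delta_\ell(j)\,\dd v$. Then $M$ is a martingale. By~\eqref{eq:psi} and Lemma~\ref{lem:id},
\[
\E\{\|M(H)\|^2\}=H\sum_{\ell,j}F_j\hat\delta_\ell(j)^2\le CRH .
\]
By~\eqref{eq:drift}, the expected total variation of $Y-M$ on $[0,H]$ is at most
\[
H\sum_{\ell,j}F_j\Big(2|\delta_\ell(j)-\hat\delta_\ell(j)|+\frac{\beta_\ell}2\psi_\ell(\delta_\ell(j))\Big)\le CRH .
\]
For $\lambda>0$, set $S_0=0$ and $S_{i+1}=\inf\{s>S_i:\|M(s)-M(S_i)\|\ge\lambda\}$. Let $\tilde M=M(S_i)$ on $[S_i,S_{i+1})$. Then $\|M-\tilde M\|\le\lambda$, and every jump of $\tilde M$ has norm at least $\lambda$. Its total variation on $[0,H]$ is therefore at most
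\[
\lambda^{-1}\sum_i\|M(S_{i+1}\wedge H)-M(S_i\wedge H)\|^2 .
\]
By orthogonality of martingale increments, this has expectation at most $CRH/\lambda$. The last sum in~\eqref{eq:cut} is at most $2\lambda(2k+1)$ plus the total variations of $Y-M$ and $\tilde M$.

Let $\nu=\av{I\{t>0\}}$, which is at most $\sum_jF_j<\infty$, and let $\mathcal E=\max\{\av\epsilon,1-\av t\}$. Taking expectations in~\eqref{eq:cut} gives $\mathcal E\le4\lambda\nu+CR+CR/\lambda$. Optimizing $\lambda$, we obtain
\begin{equation}\label{eq:nu}
\mathcal E\le C(R+\sqrt{\nu R}).
\end{equation}

\emph{Step 3: Short cycles are rare.} Consider a cycle with $0<t\le B$ and $\epsilon\le\omega/2$. By the definition of $\omega(B)$, some $\ell$ has $d:=|D_\ell-p_\ell\tau_\ell|\ge\omega/2$. Then $p_\ell\ge1$, because $p_\ell=0$ would imply $d=0$. Also $p_\ell\tau_\ell\le B+1+d$. By~\eqref{eq:psi} and~\eqref{eq:jensen},
\[
\Gamma\ge c\min\{d^2/p_\ell,\,d\}\ge \frac{c\,d^2}{B+1+d}\ge \frac{c\,\omega^2}{B+1}.
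\]
Every cycle thus satisfies $I\{0<t\le B\}\le2\epsilon/\omega+C(B+1)\Gamma/\omega^2$, which proves~\eqref{eq:short}. At most $H/B$ cycles have $t>B$, so~\eqref{eq:short} and~\eqref{eq:nu} give
\[
\nu\le\frac1B+\frac{C\sqrt{\nu R}}\omega+\frac{C(B+1)R}{\omega^2}\le\frac1B+\frac\nu2+\frac{C(B+1)R}{\omega^2}.
\]
Solving for $\nu$ and substituting into~\eqref{eq:nu} proves~\eqref{eq:sync}.
\end{myproof}

\subsection{Asymptotic Optimality of Rings}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold.

(a) There are $c,C>0$, depending only on $\mathcal P$, such that
$c\rho_n\le R_n\le(1+C\sqrt{\rho_n})\rho_n$ for all $L$ and $n$ with $\rho_n\le c$.

(b) For every fixed network, $R_n\sim\rho_n$ as $n\to\infty$, and the rings of Lemma~\ref{lem:ring} have $R\sim R_n$. If $T_0<\infty$, then $R_n\sim KT_0/n$.
\end{theorem}

\begin{myproof}
The upper bounds follow from Lemma~\ref{lem:ring}. For the lower bounds, write $\rho=\rho_n$. It suffices to consider schedulers with $R\le\rho$. We claim that every removed cycle satisfies
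\begin{equation}\label{eq:claim}
(1-C\sqrt\rho)\rho\,t\le\Gamma+C\sqrt\rho\,\epsilon .
\end{equation}
This is clear if $\epsilon\ge\sqrt\rho\,t$ or $\Gamma\ge\rho t$. Otherwise, Lemma~\ref{lem:cycle} applies to every $\ell$ with $u=\sqrt\rho$. It gives $\Gamma/t\ge(1-C\sqrt\rho)Q$, where
\[
Q=\frac{Kt}n+\sum_\ell\frac{\kappa_\ell\tau_\ell(D_\ell-p_\ell\tau_\ell)^2}{t^2}.
\]
If every $D_\ell$ is replaced by $t$, this expression is at least $\rho$ by~\eqref{eq:rho}. The triangle inequality in $\mathbb R^{L+1}$ gives $\sqrt Q\ge\sqrt\rho-C\epsilon/t$. Hence $Q\ge\rho-C\sqrt\rho\,\epsilon/t$, and~\eqref{eq:claim} follows. Averaging~\eqref{eq:claim} and using~\eqref{eq:avg} and~\eqref{eq:sync}, we get
\begin{equation}\label{eq:master}
R\ge(1-C\sqrt\rho)\rho-C\sqrt\rho\,\Big(\sqrt{R/B}+\sqrt{B+1}\,R/\omega\Big).
\end{equation}
The choice $B=\tau_{\min}/2$, $\omega=\min\{1,\tau_{\min}/2\}$ yields $\rho/2\le C\sqrt{\rho R}$, which proves~(a).

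Now fix the network, so that $\rho\to0$. If $T_0=\infty$, every $B$ is admissible in~\eqref{eq:master}. Then $\liminf R_n/\rho_n\ge1-C/\sqrt B$, and we let $B\to\infty$.

If $T_0<\infty$, then $\rho_n\le KT_0/n$. Fix $B<T_0$ and $\theta\in(0,1)$. By Lemma~\ref{lem:sync}, $\av t\to1$, while $\av{t\,I\{t\le B\}}\to0$ and $\av{t\,I\{\epsilon>\theta t\}}\le\av\epsilon/\theta\to0$. All other cycles have $D_\ell\ge(1-\theta)t>(1-\theta)B$ for every $\ell$. Since $\psi_\ell(z)/z$ increases for $z>0$, \eqref{eq:psi} and~\eqref{eq:jensen} show that these cycles satisfy
\[
\Gamma\ge(1-\theta)^2e^{-CB/n}\,\frac{KB}n\,t .
\]
Thus $\liminf nR_n\ge(1-\theta)^2KB$. Let $\theta\to0$ and $B\to T_0$, and combine with the upper bound.
\end{myproof}

\section{Applications to Networked Estimation and Control}\label{sec:app}

\subsection{Performance Analysis: Fixed Networks}
Let $L\ge2$ and $\alpha=(\tau_1/\tau_2,\dots,\tau_1/\tau_L)$. We say that $\alpha$ has \emph{type} $u$ if $\inf_{q\ge1}q^u\|q\alpha\|_{\Z}>0$. It is \emph{badly approximable} if it has type $1/(L-1)$. We use the following classical facts~\cite{Schmidt,Khinchin}.
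\begin{itemize}
\item For every $Q>1$, some integer $1\le q\le Q$ has $\|q\alpha\|_{\Z}\le Q^{-1/(L-1)}$ (Dirichlet).
\item Almost every $\alpha$ has type $u$ for all $u>1/(L-1)$. So does every $\alpha$ with algebraic entries that, together with $1$, are linearly independent over $\mathbb Q$ (Schmidt).
\item The convergents $a_k/q_k$ of an irrational number $\alpha$ satisfy $1/(2q_kq_{k+1})<|\alpha-a_k/q_k|<1/(q_kq_{k+1})$. Its irrationality exponent is $\chi=1+\limsup\log q_{k+1}/\log q_k\in[2,\infty]$.
\end{itemize}

\begin{theorem}\label{thm:rates}
Fix a network with $L\ge2$ that satisfies Assumption~\ref{asm}. Then $R_n=O(n^{-2/3})$, and the following statements hold.

(a) For almost every $\alpha$, and for the algebraic vectors just described,
\[
R_n=n^{-2L/(3L-1)+o(1)} .
\]
If $\alpha$ is badly approximable, then $R_n\asymp n^{-2L/(3L-1)}$.

(b) If $L=2$ and $\alpha$ is irrational with exponent $\chi$, then
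\[
\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\frac{2}{3-1/\chi}\in\Big[\frac23,\frac45\Big].
\]

(c) If the periods are not commensurate, then $nR_n\to\infty$ and $\limsup n^{4/5}R_n>0$.
\end{theorem}

\begin{myproof}
The first bound follows from Theorem~\ref{thm:main} and $\rho_n\le CLn^{-2/3}$. Moreover,
\begin{equation}\label{eq:dio}
R_n\asymp\min_{q\in\Z_{\ge1}}\left[\frac qn+\frac{\|q\alpha\|_{\Z}^2}{q^2}\right].
\end{equation}
For the upper bound, take $T=q\tau_1$ in~\eqref{eq:rho} with the minimizing $q$. The nearest integer vector to $q\alpha$ is positive for large $n$, since the minimum in~\eqref{eq:dio} tends to zero. For the lower bound, let $(T,p)$ attain~\eqref{eq:rho} and take $q=p_1$. Then $q\asymp T$ and $\|q\alpha\|_{\Z}\le C\max_\ell|T-p_\ell\tau_\ell|$.

(a) Suppose that $\alpha$ has type $u$. Minimizing $q/n+q^{-2-2u}$ shows that $R_n$ is at least a constant times $n^{-(2+2u)/(3+2u)}$. Next, apply Dirichlet's theorem with $Q=n^{(L-1)/(3L-1)}$. By the type condition, the resulting $q$ is at least a constant times $Q^{1/(u(L-1))}$. Therefore
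\[
R_n=O\big(n^{-2L/(3L-1)}+n^{-(2+2/u)/(3L-1)}\big).
\]
All three exponents equal $2L/(3L-1)$ at $u=1/(L-1)$, which proves~(a).

(b) Put $n_k=q_k^2q_{k+1}^3$, and define $s_k$ by $n_k^{-s_k}=(q_kq_{k+1})^{-2}$. With $\theta_k=\log q_{k+1}/\log q_k\ge1$, we have $s_k=(2+2\theta_k)/(2+3\theta_k)\le4/5$. Hence $\liminf s_k=2/(3-1/\chi)$.

If $q\ge q_{k+1}/2$, then $q/n_k\ge n_k^{-s_k}/2$. If $q<q_{k+1}/2$, every fraction with denominator $q$ either equals $a_k/q_k$ or differs from it by more than $2/(q_kq_{k+1})$. In both cases, its distance from $\alpha$ exceeds $1/(2q_kq_{k+1})$. At $n=n_k$, the minimum in~\eqref{eq:dio} is thus at least $n_k^{-s_k}/4$.

Conversely, let $0<s<\liminf s_k$ and $n_{k-1}\le n\le n_k$, with $k$ large. The choice $q=q_k$ bounds that minimum by
$n_{k-1}^{1-s_{k-1}}/n+n_k^{-s_k}\le2n^{-s}$. This proves~(b).

(c) Here $\|q\alpha\|_{\Z}>0$ for all $q$, so the minimizer in~\eqref{eq:dio} tends to infinity, and $nR_n\to\infty$. Some pair of periods has an irrational ratio. Erasing the labels of the other sensors shows that $R_n$ is at least the corresponding quantity for this pair. Apply the lower bound at $n_k$ from~(b), and recall that $s_k\le4/5$.
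\end{myproof}

By~\eqref{eq:param}, $\tau_\ell$ is a smooth function of $\xi_\ell$ with positive derivative. The rate in~(a) therefore holds for any given subsystems and almost all prices that satisfy Assumption~\ref{asm}.

\subsection{Performance Analysis: Large Networks}
We now let the network grow with the chain. A second constraint then appears, since a cycle can hold at most $n$ samples.

\begin{theorem}\label{thm:large}
Let the triples $(\beta_\ell,\tau_\ell,\kappa_\ell)$, $\ell\ge1$, be independent and identically distributed in $\mathcal P$, and let $\tau_1$ have a density. Put $\bar\kappa=\E\{\kappa_1\}$, $\bar v=\E\{\kappa_1\tau_1^3\}$, and $\bar f=\E\{1/\tau_1\}$. Consider the first $L=L(n)$ subsystems, where $\log n\ll L\ll n$. Then, almost surely,
\[
\frac{R_n}L\sim\varrho_n:=\min_{0<T\le n/(L\bar f)}\left[\frac{\bar\kappa T}n+\frac{\bar v}{12\,T^2}\right]\asymp n^{-2/3}+\frac{L^2}{n^2},
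\]
and rings attain this value asymptotically. In particular, $R_n/L\sim(9\bar\kappa^2\bar v/16)^{1/3}n^{-2/3}$ if $L\ll n^{2/3}$, and $R_n/L\sim\bar v\bar f^2L^2/(12n^2)$ if $n^{2/3}\ll L$.
\end{theorem}

\begin{myproof}
The minimizer is $T_n=\min\{(n\bar v/(6\bar\kappa))^{1/3},\,n/(L\bar f)\}$. Thus $T_n\to\infty$ and $\varrho_n\asymp T_n^{-2}$, and the stated formulas for $\varrho_n$ follow.

\emph{Step 1: Rounding errors.} For $t\ge0$, let
\[
v_L(t)=\frac1L\sum_{\ell=1}^L\kappa_\ell\tau_\ell\dist(t,\tau_\ell\Z_{\ge1})^2,\qquad v(t)=\E\{v_L(t)\}.
\]
The summands are uniformly bounded and uniformly Lipschitz. Apply Hoeffding's inequality on a grid of mesh $1/n$ in $[0,n]$. Since $\log n\ll L$, the Borel--Cantelli lemma gives $\sup_{[0,n]}|v_L-v|\to0$ almost surely.

For large $t$, $v(t)=\E\{\kappa_1\tau_1^3\|t/\tau_1\|_{\Z}^2\}$. The function $\|\cdot\|_{\Z}^2$ has mean $1/12$ and an absolutely convergent Fourier series. The Riemann--Lebesgue lemma therefore gives $v(t)\to\bar v/12$. As $v$ is continuous and positive, $\inf v>0$.

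We fix a realization for which $v_L$ converges as above, the averages of $\kappa_\ell$ and $1/\tau_\ell$ converge to their means, and the empirical distribution function of the periods converges uniformly to that of $\tau_1$.

\emph{Step 2: Upper bound.} Fix $\theta\in(0,1)$ and put $T=(1-\theta)T_n$. Let $p_\ell\tau_\ell$ be a multiple of $\tau_\ell$ nearest to $T$. Then $P=\sum_\ell p_\ell\sim TL\bar f\le(1-\theta)n$.

Put $N=\lceil\log^2n\rceil$ and $n'=N\lfloor n/N\rfloor$. Take a ring whose $n'$ transitions are equally spaced on a circle of length $T$. Divide the circle into equal windows with $N$ transitions each. Since $T=O(n^{1/3})$, a window has length $NT/n'=o(1/T)$.

For each $\ell$, draw $p_\ell$ equally spaced points with an independent uniform rotation. The number of drawn points in a window is a sum of independent Bernoulli variables, with mean $NP/n'\le(1-\theta/2)N$ for large $n$. By Chernoff's bound, it exceeds $N$ with probability at most $e^{-c\theta^2N}=o(1/n)$. Hence there are rotations for which no window holds more than $N$ drawn points. Assign the drawn points to distinct transitions in their windows, and label the transitions accordingly.

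Uniformly in $\ell$, each inter-sample time of sensor $\ell$ now has mean
\[
T/p_\ell+o(1/T)=\tau_\ell+\tau_\ell(T-p_\ell\tau_\ell)/T+o(1/T).
\]
Lemma~\ref{lem:exp} and~\eqref{eq:r} give
\[
\frac RL\le(1+o(1))\left[\frac{\bar\kappa T}n+\frac{v_L(T)+o(1)}{T^2}\right]\le\frac{1+o(1)}{(1-\theta)^2}\,\varrho_n .
\]
Since $\theta$ is arbitrary, the upper bound follows.

\emph{Step 3: A reference sensor.} For the lower bound, it suffices to consider schedulers with $R\le L\varrho_n$, along any subsequence of $n$. At least half of the sensors have $r_\ell\le2\varrho_n$. Call them cheap, and choose a cheap sensor $i$. We claim that
\begin{equation}\label{eq:ref}
\bar\epsilon(\zeta):=\frac1L\sum_\ell|D_\ell(\zeta)-D_i(\zeta)|\quad\text{satisfies}\quad\av{\bar\epsilon}=o(1/T_n).
\end{equation}
Fix $B>0$ and $0<\omega\le\min\{1,\tau_{\min}/2\}$. Consider the periods $\tau$ for which $|p\tau_i-q\tau|<2\omega$ for some integers $0\le p,q\le(B+1)/\tau_{\min}$, not both zero. They lie in intervals of length $4\omega$, whose number is bounded in terms of $B$ and $\mathcal P$. We can choose $\omega$, independently of $n$ and $i$, so that these intervals have probability less than $1/4$. For large $n$, some cheap sensor $i'$ has its period outside them.

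Every subnetwork containing $i$ and $i'$ then has $\omega(B)\ge\omega$. Indeed, suppose that $t\le B$ and $|t-p_\ell\tau_\ell|<\omega$ for all its sensors. The choice of $i'$ forces $p_i=p_{i'}=0$. Then $t<\omega$, and all $p_\ell$ vanish.

Apply Lemma~\ref{lem:sync} to the subnetwork $\{i,i',\ell\}$. Erasing the other labels changes neither the removed cycles nor $D_i$ and $D_\ell$. The excess cost of the subnetwork is at most $4\varrho_n+r_\ell$, so
\[
\av{|D_\ell-D_i|}\le C\sqrt{(4\varrho_n+r_\ell)/B}+C\sqrt{B+1}\,(4\varrho_n+r_\ell)/\omega .
\]
Averaging over $\ell$ and using concavity gives $\limsup\av{\bar\epsilon}/\sqrt{\varrho_n}\le C/\sqrt B$. Letting $B\to\infty$ proves~\eqref{eq:ref}.

\emph{Step 4: Lower bound.} Choose positive numbers $u_n\to0$ such that both $T_n\av{\bar\epsilon}$ and $\varrho_n$ are at most $u_n^3$. Write $d=D_i(\zeta)$. Call a cycle regular if $d>0$ and $\bar\epsilon\le u_n^2d/T_n$. The other cycles contribute at most $u_n$ to $\av d$, and $\av d\ge1-o(1)$ by~\eqref{eq:avg}. It therefore suffices to prove that, uniformly over regular cycles,
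\begin{equation}\label{eq:regular}
\Gamma\ge(1-o(1))L\varrho_nd .
\end{equation}
We may assume $\Gamma\le L\varrho_nd$. By Markov's inequality, all but $2u_nL$ sensors satisfy $|D_\ell-d|\le u_nd/T_n$ and $\Gamma_\ell\le u_n^2d$. Apply Lemma~\ref{lem:cycle} to these sensors with $t=d$ and $u=u_n$. Summing its conclusions gives
\[
n\ge\sum_\ell p_\ell\ge(1-o(1))L\bar fd,\qquad \varrho_n\ge(1-o(1))\bar\kappa d/n .
\]
Whichever of its two values $T_n$ takes, one of these inequalities implies $d=O(T_n)$. In particular, $d\le n$, and $D_\ell-d=o(1)$ for the retained sensors. The omitted sensors contribute $o(1)$ to $v_L(d)$. Lemma~\ref{lem:cycle} and Step~1 now give
\[
\varrho_n\ge\frac{\Gamma}{Ld}\ge(1-o(1))\left[\frac{\bar\kappa d}n+\frac{v(d)}{d^2}\right].
\]
Since $\inf v>0$ and $\varrho_n\to0$, it follows that $d\to\infty$ and $v(d)\to\bar v/12$. As $d\le(1+o(1))n/(L\bar f)$, the bracket is at least $(1-o(1))\varrho_n$. This proves~\eqref{eq:regular}.
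\end{myproof}

\subsection{Performance Analysis: Impulsive Controllers and Higher-Order Subsystems}
Under the impulsive controller of~\cite{FJ}, the closed-loop state obeys the same equation and the same resets as $e_\ell$. All preceding results therefore also hold with $\E\{z_\ell^2(t)\}$ in place of the estimation error variance.

Next, let $\dd z_\ell=A_\ell z_\ell\,\dd t+G_\ell\,\dd w_\ell$ be vector-valued. Suppose that the whole state is sampled with noise covariance $V_\ell$, and keep the resetting estimator. Let $g_\ell(a)$ be the mean squared norm of the error at age $a$.

\begin{corollary}
Fix such a network. Assume that each $A_\ell$ is Hurwitz, that $\Sigma_\ell=A_\ell V_\ell+V_\ell A_\ell^\top+G_\ell G_\ell^\top$ is nonzero and positive semidefinite, and that $0<\xi_\ell<\int_0^\infty a\,g_\ell'(a)\,\dd a$. Define $\tau_\ell$ and $\kappa_\ell$ by~\eqref{eq:param}. Then $R_n\asymp\rho_n$, and for $L\ge2$ the conclusions of Theorem~\ref{thm:rates} hold.
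\end{corollary}

\begin{myproof}
The derivative $g_\ell'(a)=\trace(e^{A_\ell a}\Sigma_\ell e^{A_\ell^\top a})$ is positive and integrable. An inter-sample time $\Delta\ge0$ has excess cost $\int_{\tau_\ell}^\Delta(g_\ell(a)-g_\ell(\tau_\ell))\,\dd a$. This function has a zero of order exactly two at $\tau_\ell$, is positive elsewhere, and grows linearly. The same is true of $\kappa_\ell\psi_\ell(\tau_\ell-\Delta)$ with $\beta_\ell=1$. Their ratio thus lies between two positive constants. So does the ratio of the excess costs of any scheduler in the two models, and the scalar results apply.
\end{myproof}

\section{Numerical Example}\label{sec:example}
For $L=2$ and $(p_1,p_2)=(q,p)$, a minimizer of~\eqref{eq:rho} has $T\sim q\tau_1$. Minimizing the sum of the two numerators over $T$ turns Theorem~\ref{thm:main} into
\begin{equation}\label{eq:two}
R_n\sim\min_{p,q\ge1}\left[\frac{b_1q}n+b_2\Big(\alpha-\frac pq\Big)^2\right],\quad
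b_1=K\tau_1,\quad b_2=\frac{\kappa_1\tau_1\kappa_2\tau_2}{\alpha^2(\kappa_1\tau_1+\kappa_2\tau_2)}.
\end{equation}
Take the two water tanks of~\cite{FJ}, with $\gamma_1=0.7$, $\gamma_2=0.3$, $\sigma_\ell=1$, and $\eta_\ell=0.3$. Choose the prices so that $\tau_1=\alpha=(1+\sqrt5)/2$ and $\tau_2=1$, that is, $\xi_1\approx0.295$ and $\xi_2\approx0.320$. Then $\kappa_1\approx0.0454$, $\kappa_2\approx0.2596$, $b_1\approx0.493$, and $b_2\approx0.0219$.

Table~\ref{tab} lists the right side of~\eqref{eq:two}. It also lists the leading term $2(\kappa_1\tau_1\kappa_2\tau_2/n)^{1/2}$ for two separate rings whose sizes have product at most $n$. The entries are values of asymptotic formulas, not simulation results.

\begin{table}[ht]
\caption{\label{tab}Leading-order excess cost for the two water tanks.}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & Samples per revolution & Shared ring & Separate rings\\
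\hline
$10^2$ & $(1,2)$ & $8.1\times10^{-3}$ & $2.8\times10^{-2}$\\
$10^3$ & $(2,3)$ & $1.3\times10^{-3}$ & $8.7\times10^{-3}$\\
$10^4$ & $(3,5)$ & $2.0\times10^{-4}$ & $2.8\times10^{-3}$\\
$10^5$ & $(5,8)$ & $3.2\times10^{-5}$ & $8.7\times10^{-4}$\\
$10^6$ & $(8,13)$ & $5.0\times10^{-6}$ & $2.8\times10^{-4}$\\
\hline
\end{tabular}
\end{table}

The minimizing fraction in~\eqref{eq:two} is a best approximation of the golden ratio. It is therefore a quotient of consecutive Fibonacci numbers~\cite{Khinchin}, and $|\alpha-p/q|\sim1/(\sqrt5\,q^2)$. With $x=q(5b_1/(b_2n))^{1/5}$, we obtain
\[
n^{4/5}R_n\sim(b_1^4b_2/5)^{1/5}\min_x\,(x+x^{-4}),
\]
where successive admissible values of $x$ have ratio tending to $\alpha$. This minimum is smallest when $x^5=4$ is admissible. It is largest when $x$ and $\alpha x$ give equal values, that is, when $x^5=(1-\alpha^{-4})/(\alpha-1)$. Consequently, $n^{4/5}R_n$ has no limit. Its lower and upper limits are approximately $0.316$ and $0.353$.

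\section{Conclusions}\label{sec:conc}
We determined, to first order, the cost of scheduling decoupled scalar subsystems by a Markov chain with $n$ states instead of periodically. For fixed networks and for the large random networks of Theorem~\ref{thm:large}, one shared ring is asymptotically optimal. Its revolution time balances the randomness of the holding times against the rounding of the periods.

We have not identified an exact optimizer for finite $n$, and we have not shown that the convergence in Theorem~\ref{thm:main}(b) is uniform in the periods. For higher-order subsystems, we obtained the order of the excess cost but not its constant. Kalman filters, whose error depends on several past inter-sample times, would require a replacement for Lemma~\ref{lem:id}.

\end{document}
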